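# Convergence Rates for the Bienstock–Zuckerberg Algorithm Without Consolidation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bienstock–Zuckerberg algorithm solves the LP relaxation of precedence constrained production scheduling by repeatedly refining a partition of the jobs. Its authors asked for a tight description of its convergence. We give one that is uniform in the number of side constraints, for the version that never merges parts.

Measure the duality gap relative to the number $n$ of jobs times the largest range of penalized values of a job. With rich partitioning, at most $4\sqrt n/\epsilon$ iterations have relative gap above $\epsilon$, for any number of side constraints, periods and destinations. With one period and one destination, the worst case is equivalent, up to constant factors in the parameters, to the extremal problem for ordered Ruzsa–Szemerédi graphs. In particular it is $\min\{n,\sqrt n/\epsilon\}\,n^{-o(1)}$ when $\epsilon\le e^{-C\sqrt{\log n}}$.

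For a cubical open pit mine with a fixed slope, one period and one destination, the count is $O(\epsilon^{-4})$ however fine the blocks are, and for $45^\circ$ slopes the exponent 4 is exact. The lower bounds use about as many side constraints as iterations. They involve no ties and survive small perturbations of the right hand side.

## 1 Introduction

### 1.1 Background

#### 1.1.1 The Problem and the Algorithm

In precedence constrained production scheduling each job is either omitted or assigned a period and a destination. A directed graph says which jobs must be done no later than which others, and linear side constraints describe capacities and blending. In open pit mining the jobs are blocks of earth, and each block requires a cone of blocks above it.

Bienstock and Zuckerberg [BZ15] solve the LP relaxation by alternating two steps. A restricted LP, in which all members of a part of a partition are treated alike, supplies prices for the side constraints. A maximum closure computation at those prices then supplies a schedule, which is used to split the parts. An optional consolidation step merges parts again.

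#### 1.1.2 The Convergence Question

The iteration counts reported in [BZ15] hardly grow with the number of blocks, and some instances with thousands of side constraints finish in about twenty iterations. This is surprising, since the prices are not stabilized in any way. The first open problem in [BZ15, Section 8] is to find a tight quantitative account of the algorithm's convergence.

#### 1.1.3 Previous Work

The algorithm terminates finitely, and converges at a logarithmic rate when there is one side constraint [BZ15]. Without consolidation every nonterminal iteration splits a part, which bounds the number of iterations by the number of nodes. Lemmas 68 and 69 of [BZ15] show that the basic version can need one iteration for each side constraint, or for each period.

Muñoz et al. [MEGMQR17] recast the algorithm as column generation and found it much faster in experiments than Dantzig–Wolfe decomposition. The general bounds for unstabilized cutting plane methods are exponential in the number of side constraints [L19], and for Kelley's method this is unavoidable [N04, Section 3.3.2]. We know of no earlier bound that improves on the count of nodes uniformly in the number of side constraints.

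We borrow two ideas from elsewhere. The connection among distance to monotonicity, matchings of violated pairs and Ruzsa–Szemerédi graphs comes from property testing [FLNRRS02]. Ordered Ruzsa–Szemerédi graphs were introduced by Behnezhad and Ghafari [BG24], who used them to bound the work of a dynamic matching algorithm.

### 1.2 Overview

Aggregating jobs creates precedences that the original problem does not have. We measure progress by counting the ordered pairs of jobs that an iteration frees from such precedences. A large duality gap forces many disjoint pairs to be freed, and no pair is freed twice. The side constraints play no part in this count. Conversely, any sequence of closures that frees many pairs at each step can be imposed on the algorithm, after adding some auxiliary nodes.

Let $\Gamma_k$ be the largest range of penalized values of a job in iteration $k$. Call the iteration **$\epsilon$-slow** if its duality gap exceeds $\epsilon n\Gamma_k$. For the algorithm of Section 2, which does not consolidate, we prove the following.

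1. At most $4\sqrt n/\epsilon$ iterations are $\epsilon$-slow (Theorem 7).

2. For one period and one destination, the worst case number $I(n,\epsilon)$ of $\epsilon$-slow iterations satisfies
$$\Psi(n/64,\,64\epsilon)\ \le\ I(n,\epsilon)\ \le\ 64\,\Psi(3n,\,\epsilon/8).$$
Here $\Psi(n,\epsilon)$ is the largest number of matchings in an ordered Ruzsa–Szemerédi graph with at most $n$ edges, each matching covering at least an $\epsilon$ fraction of the vertices (Theorem 15).

3. For cubical mines with a fixed slope, one period and one destination, there are $O(\epsilon^{-4})$ slow iterations. For $45^\circ$ slopes there can be $\epsilon^{-4+o(1)}$ (Theorems 9 and 18). The upper bound extends to any number of periods if $\Gamma_k$ is replaced by the variation of the penalized values over time.

4. For the classical discounted model with one destination and one perturbed capacity per period, logarithmically many iterations give exact optimality, whatever the number of periods (Theorem 19).

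### 1.3 Roadmap

Section 2 states the algorithm and the progress measure. Section 3 proves the upper bounds. Section 4 shows how to force a prescribed run, and Section 5 uses this to determine the worst case. Section 6 treats the classical model, and Section 7 lists what remains open.

## 2 The Algorithm and Released Pairs

**Definition 1 : Scheduling Problem.** *We are given a directed graph on a set $V$ of $n$ jobs, $T$ periods and $F$ destinations. Job $i$ **requires** job $j$ if there is a directed path from $i$ to $j$. A **closure** is a set containing everything that its members require.*

*A **schedule** $\sigma$ gives each job an option, either $(t,f)$ or $\infty$ (omitted). Its periods $\tau(i)\in\{1,\dots,T,\infty\}$ must satisfy $\tau(j)\le\tau(i)$ on every arc $(i,j)$. The closures $\{i:\tau(i)\le t\}$ are its **pits**. The LP relaxation is*
$$z^*=\max\{c^Tx:\ Dx\le d,\ x\in\operatorname{conv}(\text{incidence vectors of schedules})\}.$$

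This is the problem PCPSP of [BZ15], whose constraints other than the side constraints define an integral polytope. For $T=F=1$ a schedule is a closure, and we obtain their general precedence constrained problem, GPCP.

For a partition $\mathcal P$ of $V$, a **$\mathcal P$-schedule** or **$\mathcal P$-closure** is one that is constant on each part. For a vector $g$ and a set $X$, we write $g(X)=\sum_{i\in X}g(i)$.

**Algorithm**

1. Set $\mathcal P_0=\{V\}$, $\mu_0=0$ and $k=0$.
2. Find a schedule $\sigma_k$ of maximum value under $g_k=c-D^T\mu_k$.
3. Form $\mathcal P_{k+1}$ by splitting each part of $\mathcal P_k$ according to the options chosen by $\sigma_k$.
4. Solve the LP over the convex hull of the $\mathcal P_{k+1}$-schedules. Let $z_{k+1}$ be its value and $\mu_{k+1}$ an optimal dual vector for $Dx\le d$. Increase $k$ and go to Step 2.

**Notes:**

**1.** We assume that the first restricted LP is feasible, as it is when $d\ge0$. The algorithm stops when the gap defined below is zero.

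**2.** For $T=F=1$ this is the basic algorithm of [BZ15] without its optional consolidation step. For $F=1$ it is their rich partitioning, which combines the Lagrangian Job Partition with the Period Partition. For $F>1$ it is the variant that also separates jobs and variables by destination.

**3.** The proofs in Section 3 allow any initial partition and any extra refinement in Step 3. They therefore apply to every stretch of iterations between two consolidations.

**Notation 2** *Put $g_k(i,\infty)=0$ and $g_k(\sigma)=\sum_i g_k(i,\sigma(i))$. For $k\ge1$ define*
$$\mathrm{gap}_k=\mu_k^Td+g_k(\sigma_k)-z_k,\qquad \Gamma_k=\max_{i}\max_{o,o'}|g_k(i,o)-g_k(i,o')|,$$
*where $o,o'$ range over the options.*

By LP duality, $z^*-z_k\le\mathrm{gap}_k$ and
$$\mathrm{gap}_k=g_k(\sigma_k)-\max\{g_k(\sigma):\ \sigma\text{ a }\mathcal P_k\text{-schedule}\}.\tag{1}$$

**Definition 3 : Released Pairs.** *Write $i\preceq_{\mathcal P}j$ if $j$ can be reached from $i$ by following arcs and moving freely within parts of $\mathcal P$. A schedule with periods $\tau$ **releases** $(i,j)$, relative to $\mathcal P$, if $i\preceq_{\mathcal P}j$ and $\tau(i)<\tau(j)$. For a closure $Y$ the last condition reads $i\in Y$, $j\notin Y$. We call $i$ the tail and $j$ the head of the pair.*

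*We abbreviate $\preceq_{\mathcal P_k}$ to $\preceq_k$. Let $r_k$ be the largest number of pairwise disjoint pairs released by $\sigma_k$ relative to $\mathcal P_k$.*

**Observation 4** *An ordered pair is released in at most one iteration.*

**Proof:** For $l>k$ the schedule $\sigma_k$ is constant on the parts of $\mathcal P_l$. Its periods $\tau_k$ therefore satisfy $\tau_k(j)\le\tau_k(i)$ whenever $i\preceq_l j$. ■

**Lemma 5** *Suppose that a schedule with periods $\tau$ releases at most $r$ disjoint pairs relative to $\mathcal P$. Then some $\mathcal P$-schedule has periods that agree with $\tau$ on all but $2r$ jobs.*

**Proof:** Let $X$ consist of the members of a maximum family of disjoint released pairs. Every released pair meets $X$. Define
$$\tau'(j)=\min\{\tau(i):\ i\notin X,\ i\preceq_{\mathcal P}j\},$$
with $\min\emptyset=\infty$. If $j\preceq_{\mathcal P}j'$ then $\tau'(j')\le\tau'(j)$, so $\tau'$ respects the arcs and is constant on parts. For $j\notin X$ the minimum is attained at $i=j$, since a smaller value would give a released pair that avoids $X$. ■

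To handle destinations, choose in each part of $\mathcal P_k$ an option that $\sigma_k$ uses most often there. Let $u_k$ be the number of jobs that do not receive the chosen option of their part.

**Lemma 6** *We have $\sum_k u_k\le n\log_2n$ and $\mathrm{gap}_k\le\Gamma_k(2r_k+u_k)$. If $F=1$ then $\mathrm{gap}_k\le2\Gamma_kr_k$.*

**Proof:** Whenever a job is counted in $u_k$, its part shrinks by a factor of at least two. This proves the first claim.

Now give each part the period supplied by Lemma 5 and the destination of its chosen option (any destination if that option is $\infty$). This $\mathcal P_k$-schedule differs from $\sigma_k$ on at most $2r_k+u_k$ jobs, and on at most $2r_k$ jobs if $F=1$. Apply (1). ■

## 3 Upper Bounds

### 3.1 Arbitrary Precedence Graphs

There are $n^2$ pairs to release, but fewer than $n$ splits with which to release them. Pairs that depend on the same split release many further pairs with them.

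**Theorem 7** *In every run, for any side constraints and any $T$ and $F$,*
$$\sum_{k\ge1:\ \Gamma_k>0}\frac{\mathrm{gap}_k}{n\Gamma_k}\ \le\ 4\sqrt n .$$
*Hence at most $\min\{n,\,4\sqrt n/\epsilon\}$ iterations are $\epsilon$-slow.*

**Proof:** Let $s_k=|\mathcal P_{k+1}|-|\mathcal P_k|$, and let $e_k$ be the total number of pairs released in iteration $k$. Then $\sum s_k<n$, and $\sum e_k\le n^2$ by Observation 4.

Take $r_k$ disjoint released pairs. For each pair $(i,j)$, choose a walk showing that $i\preceq_kj$. The period $\tau_k$ increases somewhere on this walk. It cannot increase along an arc, so it increases within a part, and $\sigma_k$ splits that part. Assign the pair to this part. This divides the pairs into at most $s_k$ **groups**, of sizes $m_1,m_2,\dots$

If $(i,j)$ and $(i',j')$ belong to one group, then $i\preceq_kj'$ through the common part. If in addition $\tau_k(i)\le\tau_k(i')$, then $(i,j')$ is released. A group of size $m_a$ thus gives at least $m_a^2/2$ released pairs, and different groups give different pairs. It follows that
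$$r_k^2\le s_k\sum_am_a^2\le2s_ke_k.$$

By the Cauchy–Schwarz inequality, $\sum r_k\le\sqrt2\,n^{3/2}$. Lemma 6 now gives
$$\sum_k\mathrm{gap}_k/\Gamma_k\le2\sqrt2\,n^{3/2}+n\log_2n\le4n^{3/2}.$$
Finally, by (1), every iteration with a positive gap splits a part. ■

### 3.2 Open Pit Mines

**Definition 8 : Mine.** *In a mine of side $L$ and slope $\kappa>0$, the jobs are points of $\{1,\dots,L\}^3$, called blocks. The third coordinate is depth. There is an arc from $(x,y,z)$ to each other block $(x',y',z')$ such that*
$$z-z'\ \ge\ \kappa\,\|(x-x',\,y-y')\|_2 .$$
*The mine is **cubical** if all $L^3$ blocks are present.*

With $g_k(i,(T+1,f))=0$, let
$$\Lambda_k=\sum_{t=1}^T\ \max_{i,f}\big|g_k(i,(t,f))-g_k(i,(t+1,f))\big|.$$
This measures the variation of the penalized values over time. For $T=F=1$ it equals $\Gamma_k$.

**Theorem 9** *Let $0<\epsilon\le1$. In a mine of side $L$ and slope $\kappa$, possibly with additional arcs, the number of iterations with $\mathrm{gap}_k>\epsilon L^3\Lambda_k$ is*
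$$O(\epsilon^{-4})\ \text{ if }F=1,\qquad O(\epsilon^{-4}+\epsilon^{-1}\log L)\ \text{ in general.}$$
*The constants depend only on $\kappa$.*

**Proof:** We first reduce to a single pit. Let $Y_1\subseteq\dots\subseteq Y_T$ be the pits of $\sigma_k$, and let $r$ be the largest number of disjoint pairs released by any one of them. By Lemma 5, a $\mathcal P_k$-closure $Y_t'$ nearest to $Y_t$ in symmetric difference has $|Y'_t\triangle Y_t|\le2r$.

These nearest closures can be chosen nested. Indeed, checking each element shows that for all sets $X,X'$,
$$|(X\cap X')\triangle Y_t|+|(X\cup X')\triangle Y_{t+1}|\le|X\triangle Y_t|+|X'\triangle Y_{t+1}|.$$
So if $X$ is nearest to $Y_t$ and $X'$ is nearest to $Y_{t+1}$, then $X\cup X'$ is also nearest to $Y_{t+1}$.

Make the destinations of $\sigma_k$ constant on parts as in Lemma 6. Since $|g_k|\le\Lambda_k$ entrywise, this costs at most $2\Lambda_ku_k$, and it costs nothing if $F=1$. Then replace the pits by the $Y_t'$. Writing each value as a telescoping sum over periods shows that this costs at most $2r\Lambda_k$.

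By (1), an iteration counted in the theorem has $r>\epsilon L^3/4$, or else has $F>1$ and $u_k>\epsilon L^3/4$. By Lemma 6 the second case occurs $O(\epsilon^{-1}\log L)$ times. It remains to count the iterations in which some pit $Y$ releases more than $\epsilon L^3/4$ disjoint pairs.

Put
$$a=\lceil\sqrt2\kappa\rceil+1,\qquad h=\max\{1,\lfloor\epsilon L/(32a)\rfloor\}.$$
Cut the mine into cells by a grid of cubes of side $h$. There are at most $2L/h$ cells along each axis. Call a cell mixed if it has blocks both inside and outside $Y$.

If a cell meets $Y$, every cell at least $a$ levels directly above it is contained in $Y$. Each vertical stack therefore has at most $a$ mixed cells. If $h>1$, the mixed cells contain at most $4ahL^2\le\epsilon L^3/8$ blocks. If $h=1$, no cell is mixed.

At least $\epsilon L^3/8$ of the disjoint released pairs thus avoid the mixed cells. They lie in at least $\epsilon L^3/(8h^3)$ ordered pairs of cells $(Q,Q')$ with $Q\subseteq Y$ and $Q'\cap Y=\emptyset$. For $l>k$ the pit $Y$ is a $\mathcal P_l$-closure, so no $i\in Q$ and $j\in Q'$ satisfy $i\preceq_lj$. Hence each pair of cells is counted in at most one iteration.

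There are at most $(2L/h)^6$ pairs of cells, so the number of such iterations is at most $512(L/h)^3/\epsilon$. Since $L/h\le64a/\epsilon$, this is $O(\epsilon^{-4})$. ■

### 3.3 Bounds in Terms of the Input

The scale $\Gamma_k$ depends on the duals. When the empty schedule is strictly feasible, it can be bounded in advance.

**Corollary 10** *Suppose that $d>0$, that every entry of $c$ has absolute value at most $\gamma$, and that every entry in row $j$ of $D$ has absolute value at most $\rho d_j/n$. Then*
$$z^*-z_K\le8(1+\rho)\gamma\,n^{3/2}/K.$$
*In a mine with $T=F=1$ and fixed slope, also $z^*-z_K=O\big((1+\rho)\gamma L^3K^{-1/4}\big)$.*

**Proof:** The empty schedule is a $\mathcal P_k$-schedule, so $\mu_k^Td\le z_k\le n\gamma$. Every entry of $g_k$ therefore has absolute value at most $(1+\rho)\gamma$. The sequence $z_k$ is nondecreasing, and the claims follow from Theorems 7 and 9. ■

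## 4 Forcing a Run

From here until Section 6 we take $T=F=1$. An **$r$-sequence** in a graph is a sequence of closures $Y_1,\dots,Y_J$ in which each $Y_k$ releases $r$ disjoint pairs relative to the partition generated by $Y_1,\dots,Y_{k-1}$.

The next lemma turns such a sequence into a slow run. It uses a clock, which makes the side constraints bind one at a time, as in Lemma 68 of [BZ15]. It also uses a profitable set $O$ that stays hidden because it always shares a part with an unprofitable set $O'$.

**Lemma 11** *Let $p\ge1$. Suppose that a graph on $n$ nodes has disjoint sets $O$, $O'$, $\{\omega\}$, $S=\{s_1,\dots,s_J\}$ and $U$ with the following properties.*

*(a) $O$ and $Z=O\cup O'$ are closures, $|O|=|O'|=p$, and no arc leaves a node of $S$.*

*(b) Every node of $U$ requires all of $Z\cup\{\omega\}$ and none of $S$.*

*(c) $2p+J\le n/2$.*

*(d) The requirement relation on $U$ has a $(p+2)$-sequence $Y_1,\dots,Y_J$.*

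*Then there is a GPCP on this graph, with $c\equiv1$ and $J+1$ side constraints having coefficients in $[0,2]$, on which every run satisfies*
$$\Gamma_k=1\quad\text{and}\quad z^*-z_k>p/2\qquad(k=1,\dots,J+1).$$
*In these iterations the dual vectors $\mu_k$ and the maximum closures are unique. All of this remains true under sufficiently small perturbations of $d$.*

**Proof:** Let $A_k$ and $B_k$ be the tails and heads of $p+2$ disjoint pairs released by $Y_k$. Put $\eta=1/(8n^2)$. For $1\le k\le J$ define node values $w_k$ as follows.

| Nodes | Value under $w_k$ |
|---|---|
| $O\cup A_k$ | $1$ |
| $B_k$ | $-1$ |
| $O'$ | $-1+\big(\tfrac12-(J-k)\eta\big)/p$ |
| $\omega$ and $s_k$ | $-\tfrac12$ |
| $Y_k\setminus A_k$, and $s_j$ for $j>k$ | $\eta$ |
| $s_j$ for $j<k$ | $-\eta$ |
| all others | $-\eta/n$ |

Let $C_0=V$, and let $C_k=Z\cup\{s_k,\dots,s_J\}$ for $k\ge1$. Let $w_0$ be $1$ on $C_1$ and $-|C_1|/(n-|C_1|)$ elsewhere. For every $k\ge0$ we then have $\|w_k\|_\infty=1$ and $w_k(C_k)=0$.

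The side constraints are
$$\sum_i(1-w_k(i))\,x_i\le d_k\qquad(k=0,\dots,J),$$
where $d_0=p/10$ and $d_k=\frac p4(1+3k\eta)$ for $k\ge1$. All $d_k$ are below $p/2$. The closure $O$ uses no capacity, so $z^*\ge p$.

*Step 1: the maximum closures.* The unique maximum closure for $w_0$ is $W_0=C_1$. For $k\ge1$ let $W_k$ be the smallest closure containing $Y_k\cup\{s_j:j>k\}$. Note that $W_k\cap U=Y_k$. We claim that $W_k$ is the unique maximum closure for $w_k$.

All nodes outside $W_k$ are negative, so a maximum closure $X$ lies inside $W_k$. We have $w_k(W_k)\ge p+2-\eta$, while a closure that misses $U$ has value at most $p+J\eta$. So $X$ meets $U$, and hence contains $Z\cup\{\omega\}$.

If $X\ne W_k$, then $W_k\setminus X$ contains a node of value at least $\eta$. Its negative nodes number fewer than $n$ and have value $-\eta/n$ each. Thus $w_k(W_k)>w_k(X)$, a contradiction.

*Step 2: the restricted closures.* Let $\mathcal Q_k$ be the partition generated by $W_0,\dots,W_{k-1}$. We claim that every $\mathcal Q_k$-closure $X$ has $w_k(X)\le0$. For $k=0$ this holds because $w_0(V)=0$.

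For $k\ge1$ the set $C_k=W_0\cap\dots\cap W_{k-1}$ is a part, so it contributes zero to $w_k(X)$. On $U$, the partition $\mathcal Q_k$ is the one generated by $Y_1,\dots,Y_{k-1}$. Hence $X$ contains the head of each chosen pair whose tail it contains, and $A_k\cup B_k$ contributes at most zero.

The remaining positive nodes lie in $Y_k\setminus A_k$ and have total value below $1/2$. If $X$ contains any of them it also contains $\omega$. This proves the claim.

*Step 3: the restricted LP.* Let $x$ equal $d_k/|C_k|\in(0,1)$ on $C_k$ and zero elsewhere. Its objective value is $d_k$. The left side of constraint $j$ is
$$d_k\big(1-w_j(C_k)/|C_k|\big).\tag{2}$$
This equals $d_k$ for $j=k$. Every other constraint is strictly slack:

- If $k=0<j$, then (2) is at most $2d_0<d_j$.
- If $j=0<k$, then (2) is zero.
- If $1\le j<k$, then $w_j(C_k)\ge1/4$. So (2) is at most $d_k-p/(16n)$, whereas $d_k-d_j\le3pn\eta/8<p/(16n)$.
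- If $1\le k<j$, then $w_j(C_k)=-(j-k)\eta$. So (2) is at most $d_k+\frac p2(j-k)\eta<d_j$.

The unit dual vector on constraint $k$ has penalized values $w_k$. By Step 2 it proves that $x$ is optimal for the LP restricted to $\mathcal Q_k$.

By complementary slackness, any optimal dual vector is a multiple $\lambda$ of this unit vector. Since $x$ can be scaled both up and down, the penalized value $(1-\lambda)|C_k|$ of $C_k$ must vanish. Thus $\lambda=1$.

*Step 4: the run.* With $\mu_0=0$ the unique maximum closure is $V$, so $\mathcal P_1=\mathcal Q_0$. By Steps 1 and 3 and induction,
$$\mathcal P_{k+1}=\mathcal Q_k,\qquad g_{k+1}=w_k,\qquad z_{k+1}=d_k<p/2\qquad(0\le k\le J).$$
The argument requires only finitely many strict inequalities of $d$, so it survives small perturbations. ■

To construct long sequences we exploit the fact that a part need not be connected. An isolated arc can tie two distant sets together, provided that its ends share parts with them.

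**Lemma 12** *Let the nodes of a graph be divided into cells of $b$ nodes each, and let $Y_1,\dots,Y_J$ be closures that are unions of cells. Suppose that for each $k$ there are $r$ disjoint pairs of cells $(Q,Q')$ such that $Y_k$ contains $Q$ and misses $Q'$, and no earlier $Y_l$ does both. Then, after adding $rJ$ disjoint arcs on new nodes, the $Y_k$ extend to an $rb$-sequence.*

**Proof:** For each pair $(Q,Q')$ of step $k$, add an arc $(v,v')$. For $l<k$, put $v$ in $Y_l$ exactly when $Q\subseteq Y_l$, and put $v'$ in $Y_l$ exactly when $Q'\subseteq Y_l$. For $l\ge k$ include neither. By hypothesis each $Y_l$ is still a closure.

Just before step $k$, the node $v$ shares a part with $Q$, and $v'$ shares a part with $Q'$. So $Y_k$ releases every pair in $Q\times Q'$. ■

The same hiding device shows that Theorem 7 has no analogue for Dantzig–Wolfe decomposition. The example is in the spirit of [N04, Section 3.3.2].

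**Observation 13** *Dantzig–Wolfe decomposition of a GPCP can have $\Gamma_k=1$ and error $\Omega(n)$ for $2^{\Omega(n)}$ iterations, if exponentially many side constraints and adverse choices among optimal duals are allowed.*

**Proof:** Take $V=Z\cup U$, where $Z=O\cup O'$, $|O|=|O'|=p$ and $|U|=8p$. The arcs are all pairs from $U$ to $Z$. A random choice gives $2^{\Omega(p)}$ sets $Y_k\subseteq U$ of size $2p$ whose pairwise intersections have size at most $p$.

Let $w_k$ be $1$ on $O\cup Y_k$ and $-1$ elsewhere. Let $w_0$ be $1$ on $Z$ and $-1/4$ on $U$. Form the objective and constraints as in Lemma 11, with $d_0=p/10$ and all other $d_k=p/4$.

From the columns $\emptyset$ and $V$, the method generates $Z$. The point $\frac18\mathbf 1_Z$ is then feasible, with value $p/4$. For any unused $k$, every existing column has $w_k$-value at most zero. So the $k$th unit vector is an optimal dual, and it generates only the column $Z\cup Y_k$. The value thus stays at $p/4$ until all $k$ have been used, although $z^*\ge p$. ■

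## 5 Ruzsa–Szemerédi Graphs and the Worst Case

### 5.1 Arbitrary Precedence Graphs

**Definition 14 : Ordered Systems.** *An $(m,r,J)$-system is a sequence $M_1,\dots,M_J$ of matchings of size $r\ge1$ in $K_{m,m}$ such that, for $l<k$, no edge of $M_k$ has both ends covered by $M_l$. Let $\Psi(n,\epsilon)$ be the largest $J$ for which such a system exists with $r\ge\epsilon m$ and $rJ\le n$, or zero if there is none.*

Up to reversing the order, these are the bipartite ordered Ruzsa–Szemerédi graphs of [BG24]. Recall that $I(n,\epsilon)$ is the largest number of $\epsilon$-slow iterations in a run on a GPCP with $n$ nodes and any number of side constraints.

**Theorem 15** *For all $n\ge1$ and $\epsilon>0$,*
$$\Psi(n/64,\,64\epsilon)\ \le\ I(n,\epsilon)\ \le\ 64\,\Psi(3n,\,\epsilon/8).$$
*The lower bound holds for the error $z^*-z_k$ as well as for the gap, on instances with the properties listed in Lemma 11.*

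**Proof:** *Lower bound.* Take an $(m,r,J)$-system with $r\ge64\epsilon m$ and $rJ\le n/64$. After deleting uncovered vertices we may assume that $m\le rJ$. Replace each vertex by a cell of $b=\lfloor n/(8m)\rfloor$ nodes, with no arcs. Then $b\ge8$ and $b\ge n/(16m)$.

Let $Y_k$ consist of the left cells covered by $M_k$ and the right cells not covered by $M_k$. By Definition 14, the edges of $M_k$ satisfy the hypothesis of Lemma 12. We obtain an $rb$-sequence of length $J$ on a set $U$ of at most $n/4+n/32$ nodes.

Put $p=rb-2$, so that $2\epsilon n\le p\le n/8$. Add the sets $O$, $O'$, $\{\omega\}$ and $S$, with arcs from every node of $U$ to every node of $O\cup O'\cup\{\omega\}$. There are now fewer than $n$ nodes. Pad with isolated nodes and apply Lemma 11.

*Upper bound.* Suppose that a run has $J\ge1$ slow iterations, and note that $J\le n$. By Lemma 6, each of them releases $r=\lceil\epsilon n/2\rceil$ disjoint pairs. At least $J/2$ of them have $s_k\le2n/J$, and we keep only those.

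In each kept iteration, divide $r$ disjoint released pairs into at most $s_k$ groups, as in the proof of Theorem 7. Within a group, every tail $i$ and every head $j$ satisfy $i\preceq_kj$.

Put $\alpha=r/n$ and $m=\lceil4n/(\alpha J)\rceil$. Then
$$\max\{4,\,2s_k\}\le\alpha m\le5n/J.$$
Label the vertices of $K_{m,m}$ by independent, uniformly random nodes. For a group of size $m_a$, let $X_a$ count the left vertices labeled by its tails, and let $X_a'$ count the right vertices labeled by its heads. Match $\min\{X_a,X'_a\}$ of the former to the latter. Over all groups this gives a matching $M_k$, whose size we call $R$.

For $l<k$, no edge of $M_k$ has both ends covered by $M_l$. Indeed, the labels of such an edge would satisfy $i\preceq_kj$, although the closure found in iteration $l$ contains $i$ and misses $j$.

The variables $X_a$ and $X_a'$ are independent binomials with mean $mm_a/n$, so $\mathbb E|X_a-X_a'|\le\sqrt{2mm_a/n}$. Consequently
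$$\mathbb ER\ \ge\ \alpha m-\tfrac12\sum_a\sqrt{2mm_a/n}\ \ge\ \alpha m-\sqrt{s_k\alpha m/2}\ \ge\ \alpha m/2.$$
Also $R\le\sum_aX_a$, which is binomial with mean $\alpha m$. Hence $\mathbb ER^2\le2(\alpha m)^2$, and the Paley–Zygmund inequality gives $\Pr[R\ge\alpha m/4]\ge1/32$.

Some labeling therefore gives $J'$ matchings of size at least $r'=\lceil\alpha m/4\rceil$, where $J/64\le J'\le J$. Trim each of them to size $r'$. We have $r'\ge\epsilon m/8$ and $r'J'\le(5n/(4J)+1)J\le3n$, so $J'\le\Psi(3n,\epsilon/8)$. ■

We now apply known constructions. Below, $C$ and $\beta$ denote positive absolute constants that may change from one statement to the next.

**Lemma 16** [B46, RS78] *For all large $m$ there is an $(m,r,\lfloor m/3\rfloor)$-system with $r\ge me^{-C\sqrt{\log m}}$.*

**Proof:** By Behrend's theorem, $\{1,\dots,\lfloor m/3\rfloor\}$ has a subset $B$ of this size with no nontrivial three term arithmetic progression. For $1\le x\le m/3$ let $M_x=\{(x+s,\,x+2s):s\in B\}$.

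Suppose that an edge $(y+s,y+2s)$ of $M_y$ equals $(x+s_1,x+2s_2)$, with $s_1,s_2\in B$. Then $s+s_1=2s_2$, so $s=s_1$ and $y=x$. ■

**Corollary 17** *For large $n$ and $\epsilon\le e^{-C\sqrt{\log n}}$,*
$$\min\{n,\sqrt n/\epsilon\}\,e^{-O(\sqrt{\log n})}\ \le\ I(n,\epsilon)\ \le\ \min\{n,4\sqrt n/\epsilon\}.$$
*For every sufficiently small fixed $\epsilon>0$,*
$$n^{\Omega(1/\log\log n)}\ \le\ I(n,\epsilon)\ =\ o(\sqrt n).$$

**Proof:** The first upper bound is Theorem 7. For the first lower bound, apply Lemma 16 with $m=\lfloor\sqrt n/8\rfloor$. Cut each matching into pieces of size $\lceil64\epsilon m\rceil$, discarding the remainder. The bound on $\epsilon$ ensures that each matching gives at least one piece. The pieces form a system with at most $m^2\le n/64$ edges and at least $m^2e^{-O(\sqrt{\log m})}$ edges. Apply Theorem 15.

For fixed $\epsilon$ we use two published results. By [FLNRRS02], for large $m$ there are bipartite graphs with $m$ vertices on each side that decompose into $m^{\Omega(1/\log\log m)}$ induced matchings of size at least $\beta m$. Taking $m=\lfloor\sqrt n/8\rfloor$ gives the lower bound.

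By [BG24], a system with $r/m$ bounded below by a positive constant has $J=o(m)$. Together with $rJ\le3n$ this gives $J=o(\sqrt n)$, and Theorem 15 gives the upper bound. ■

Thus, to find the worst case at constant accuracy is to solve the extremal problem for ordered Ruzsa–Szemerédi graphs with matchings of linear size.

### 5.2 Open Pit Mines

**Theorem 18** *For every sufficiently small $\epsilon>0$ there is a GPCP on a cubical mine of slope $1$, with the properties listed in Lemma 11, on which $\Gamma_k=1$ and $z^*-z_k>\epsilon n$ for at least*
$$\epsilon^{-4}\,e^{-O(\sqrt{\log(1/\epsilon)})}$$
*iterations.*

**Proof:** Let $K$ be a large integer. Put $h=K^2$, $\ell=K^3$ and $L=15\ell$. For $j=0,1,2$ consider the region
$$R_j=\{(x,y,z):\ 3j\ell<x\le(3j+2)\ell,\ \ y\le2\ell,\ \ 10\ell<z\le11\ell\}.$$
No block in one region requires a block in another.

Divide each of $R_0$ and $R_1$ into $K$ levels of thickness $h$, numbered downward. In each level place $K^2$ cubical cells of side $h$, separated by horizontal gaps of width $h$. No block of a cell requires a block of another cell on the same level.

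Take a $(K^2,r,J_0)$-system from Lemma 16, where $J_0=\lfloor K^2/3\rfloor$. On every level, identify the cells of $R_0$ with its left vertices and the cells of $R_1$ with its right vertices. For $1\le a,b\le K$ and $1\le s\le J_0$, let $Y(a,b,s)$ consist of

- the cells of $R_0$ above level $a$, and those on level $a$ that are covered by $M_s$;
- the cells of $R_1$ above level $b$, and those on level $b$ that are not covered by $M_s$.

Each such set is a closure within the union of the cells. Order these $J=K^2J_0$ sets lexicographically by $(a,-b,s)$.

An edge of $M_s$ determines a cell $Q$ on level $a$ of $R_0$ and a cell $Q'$ on level $b$ of $R_1$. The set $Y(a,b,s)$ contains $Q$ and misses $Q'$. No earlier set $Y(a',b',s')$ does both:

- If $a'<a$, it misses $Q$.
- If $a'=a$ and $b'>b$, it contains $Q'$.
- If $a'=a$, $b'=b$ and $s'<s$, then doing both would contradict Definition 14.

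Lemma 12 now calls for $rJ\le K^6=\ell^2$ isolated arcs. We realize them as pairs of vertically adjacent blocks in the top two layers of $R_2$, at horizontal spacing two. Let $U$ consist of these blocks and the cells. Then $U$ has an $rh^3$-sequence of length $J$. Put $p=rh^3-2$.

It remains to locate the other sets of Lemma 11. The closure generated by the block $(1,1,\ell)$ lies in $\{1,\dots,\ell\}^3$ and has at least $\ell^3/6\ge2p+1$ blocks. Every block of $U$ requires all of it, since the horizontal distances are below $9\ell$ and the depth differences exceed $9\ell$. List this closure by increasing depth. Let $O$ be the first $p$ blocks, $O'$ the next $p$, and $\omega$ the next one.

For $S$ take $J$ of the $15\ell^2$ surface blocks with $y>14\ell$. No block of $U$ requires any of these.

Conditions (a)–(d) of Lemma 11 now hold. We obtain $\Theta(K^4)$ iterations in which the error exceeds
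$$p/2\ \ge\ L^3K^{-1}e^{-O(\sqrt{\log K})}.$$
Taking $K=\lfloor\epsilon^{-1}e^{-C\sqrt{\log(1/\epsilon)}}\rfloor$, with $C$ large enough, completes the proof. ■

## 6 One Capacity per Period

In the classical discounted model, basic partitioning needs at least $t$ iterations before it uses period $t$ [BZ15, Lemma 69]. We show that with one capacity per period, rich partitioning removes this dependence. The proof combines the structure theorem of [CEGMR12] with the analysis of a single multiplier in [R92] and [BZ15, Appendix B].

**Theorem 19** *Let $F=1$ and $c(i,t)=\delta_tv_i$, where $\delta_1>\dots>\delta_T>0$. Let the side constraints be $\sum_ia_ix(i,t)\le d_t$, with $d_t>0$. Suppose that $v_i$ and $a_i$ are integers with $|v_i|\le B$ and $1\le a_i\le B$. Suppose also that no $K_t=d_1+\dots+d_t$ is an integer, as is almost surely the case after perturbation. Then $\mathrm{gap}_k=0$ for some $k=O(\log(2nB))$, independently of $T$.*

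**Proof:** Put $\alpha_t=\delta_t-\delta_{t+1}$, with $\delta_{T+1}=0$. Let $\phi_k(K)$ be the maximum of $v^Ty$ over convex combinations $y$ of $\mathcal P_k$-closures with $a^Ty\le K$. The theorem of [CEGMR12], applied to the contracted graph, states that for every $d>0$,
$$z_k=\sum_t\alpha_t\phi_k(K_t).$$

The function $\phi_k$ is concave and piecewise linear, with integer breakpoints. So $z_k$ is differentiable at our $d$, and its gradient is the unique optimal dual vector. With $\lambda_{k,t}=\phi_k'(K_t)$, a schedule with pits $Y_t$ then has penalized value
$$\sum_t\alpha_t\,(v-\lambda_{k,t}a)(Y_t).$$

Since $\lambda_{k,t}$ is nonincreasing in $t$, maximum closures for the separate terms can be chosen nested. Each pit of $\sigma_k$ therefore maximizes its own term. Put
$$f_t(\lambda)=\lambda K_t+\max_Y(v-\lambda a)(Y),\qquad h_{k,t}=f_t(\lambda_{k,t})-\phi_k(K_t)\ge0,$$
where $Y$ ranges over all closures. Then $\mathrm{gap}_k=\sum_t\alpha_th_{k,t}$.

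Fix $t$ and drop it from the notation. If $h_k=0$, then $\phi_k(K)$ equals the unrestricted optimum. Every later function $\phi_{k'}\ge\phi_k$ then has the same value at $K$, and hence the same derivative. So $h$ remains zero, and it suffices to count the iterations with $h_k>0$.

Let $Y_k$ be the pit found in iteration $k$, and put $b_k=K-a(Y_k)\ne0$. Consider two such iterations $l<k$ in which $b_l$ and $b_k$ have the same sign. Put $H=f(\lambda_l)-\phi_k(K)\in[0,h_l]$. Since $Y_l$ is a $\mathcal P_k$-closure, and $b_k$ is a subgradient of $f$ at $\lambda_k$,
$$b_l(\lambda_l-\lambda_k)\ge H,\qquad h_k+b_k(\lambda_l-\lambda_k)\le H.$$
Thus $0<h_k\le H(1-b_k/b_l)$. It follows that $|b_k|<|b_l|$ and $h_k|b_k|\le h_l|b_l|/4$.

Each $\lambda_k$ is a nonnegative rational with denominator at most $nB$. Moreover $h_k$ is the difference between the unrestricted and restricted maximum closure values for $v-\lambda_ka$. A positive $h_k$ therefore lies in $[1/(nB),\,nB]$.

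The $b_k$ differ from one another by integers of absolute value at most $nB$. Among those of one sign, all but the last have absolute value at least $1$, and these lie within a factor $1+nB$ of one another. The product $h_k|b_k|$ can thus fall by a factor of four only $O(\log(2nB))$ times for each sign. ■

## 7 Further Work

Our lower bounds use about one side constraint per iteration. They determine what can be proved uniformly in the number of side constraints, but not the joint dependence on that number and on $n$. Our upper bounds count iterations between consolidations, and they do not keep the restricted LPs small.

Theorem 18 shows that slope geometry, bounded duals and perturbation cannot by themselves explain the high accuracy seen in practice after a few iterations. An explanation must also use the structure of the side constraints, as Theorem 19 does. The natural next case has a mining capacity and a processing capacity in every period.

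Finally, Lemma 12 relies on disconnected parts. Section 4 of [BZ15] describes a variant that keeps every part connected. Our upper bounds apply to that variant, but we do not know whether its exponent on mines is smaller than 4.
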